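# A Short Convergence Proof for Nested Decomposition in Feedback Min–Max Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof that the nested decomposition algorithm of Muñoz de la Peña, Alamo, Bemporad, and Camacho solves a multistage min–max linear program in finitely many iterations. As in the original setting, the value functions are nonnegative and the subproblems met by the algorithm have optimal solutions. The iterates, once corrected by the algorithm's own error terms, all lie in one fixed polyhedron, and both optimality and termination follow from this fact. The only result used without proof is linear programming duality. Any optimal primal and dual solutions of the subproblems are allowed, and an explicit, exponential bound on the number of iterations is obtained.**

***Index Terms*—Benders decomposition, finite convergence, min–max optimization, predictive control for linear systems.**

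## I. INTRODUCTION

A controller designed on an inexact model can be protected against model errors by optimizing its worst-case performance. Feedback min–max model predictive control (MPC) does this while letting future inputs react to past disturbances [12]. For linear systems with polyhedral costs and constraints, the resulting problem can be solved explicitly [1] or as one large linear program (LP) [7]. Muñoz de la Peña *et al.* [10] proposed instead to solve it by nested decomposition, following Benders [2] and Birge [3]. Their main result [10, Th. 2] is that this algorithm stops after finitely many iterations at an optimal solution.

The usual proof of such a result makes three inductions over the stages. They show that the cuts are valid, that the lower bounds are exact when the algorithm stops, and that only finitely many cuts can occur. For the last point, [10] counts dual vertices. The dual polyhedron of a node changes whenever the node receives a cut, so a complete argument must first show that the descendants produce finitely many cuts. It must also require the solver to return vertices. This is the route taken for stochastic programs; see [6], [11]. Finite convergence of a related min–max scheme, which maintains both upper and lower approximations, is proved in [5].

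This note removes the third induction and, with it, the use of vertices. The adjustment that makes this possible is to add to each subproblem value the error term that the algorithm already computes. Every iterate then becomes a feasible point of the large LP, whose constraints never change. Feasibility proves optimality at the last iteration, and a comparison of the active constraints of two iterates proves termination. Convexity and piecewise linearity of the value functions are not invoked. The assumptions are those under which the algorithm is run in [10]: nonnegative value functions and solvable subproblems.

The bounds in Lemma 1 and in Step 1 of the main proof are standard, and are proved here for completeness. The closest precedent for the counting step is due to Fang *et al.* [4, Prop. 2]. They allow arbitrary optimal multipliers in a two-stage method by comparing optimal faces of the dual polyhedron, which is fixed in that case. Looking for progress at a node whose future is already accurately represented is an idea from Lan's analysis of approximate solutions [8]; see also the discussion in [9]. The contribution here is to carry out the count for the whole tree on a single primal polyhedron.

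## II. PROBLEM FORMULATION

The plant considered in [10] is

$$x(t+1)=A(w(t))x(t)+B(w(t))u(t)+D(w(t)),\qquad G_xx(t)+G_uu(t)\le g,$$

where $A$, $B$, and $D$ are affine in an uncertainty $w$ that ranges over a polytope. The controller minimizes the worst-case sum of polyhedral norms of states and inputs over a finite horizon.

Only sequences of vertices of the polytope need to be considered [7], [12], and these form a scenario tree. Its nodes are numbered $0,\dots,M-1$, with root $0$, so that every child has a larger number than its parent. The parent of node $i$ is $p(i)$, and its set of children is $I(i)$.

Collecting the state, input, auxiliary, and slack variables of node $i$ in a vector $z_i$ gives a problem of the form described next [10, Sec. III]. The convergence theorem concerns that general form, on any finite tree.

## III. MULTISTAGE MIN–MAX LINEAR PROGRAMMING

Given data $c_i,W_i,h_i,T_i$, define, from the leaves to the root,

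$$J_i(z_i)=c_i^Tz_i+\max_{j\in I(i)}V_j^*(z_i), \tag{1a}$$

$$V_i^*(y)=\min\{J_i(z_i):\ W_iz_i=h_i-T_iy,\ z_i\ge0\}. \tag{1b}$$

Here $y$ is the decision of the parent node. At the root, the argument $y$ and the term $T_0y$ are omitted. A maximum over no children is $0$, and an infeasible problem has value $+\infty$. The task is to find a feasible $z_0$ with $J_0(z_0)=V_0^*$. This is problem (5) of [10].

The proof uses the set $S$ of all points $(z,t)=(z_i,t_i)_{i=0}^{M-1}$, with $t_i$ scalar, such that at every node

$$W_iz_i=h_i-T_iz_{p(i)},\qquad z_i\ge0,\qquad t_i\ge c_i^Tz_i+\max_{j\in I(i)}t_j. \tag{2}$$

This is the feasible set of a single-LP formulation in the spirit of [7]. The last condition amounts to one linear inequality for each child, or one inequality if $i$ is a leaf. Thus $S$ is described by linear equations and

$$K=n+(M-1)+L$$

linear inequalities, where $n$ is the dimension of $z$ and $L$ is the number of leaves.

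## IV. NESTED DECOMPOSITION ALGORITHM

At the start of iteration $m$, each node $j\ne0$ has issued a finite set $C_j^m$ of affine functions, called cuts. The subproblem $P_i^m$ of node $i$ is

$$V_i^m(y)=\min_{z_i,\theta_i,\theta_{i,j}}\ c_i^Tz_i+\theta_i \tag{3a}$$

$$\text{s.t.}\quad W_iz_i=h_i-T_iy,\quad z_i\ge0, \tag{3b}$$

$$\ell(z_i)\le\theta_{i,j}\quad\forall j\in I(i),\ \ell\in C_j^m, \tag{3c}$$

$$0\le\theta_{i,j}\le\theta_i\quad\forall j\in I(i), \tag{3d}$$

with $\theta_i=0$ at a leaf. Two assumptions are made.

- **A1)** $V_i^*\ge0$ for every node $i$.
- **A2)** If $P_0^0$ is feasible, every subproblem met by the algorithm has an optimal solution.

Assumption A1 is made in [10], and the feasibility part of A2 is the relatively complete recourse assumed there. The boundedness part of A2 is needed for the algorithm to be defined. It is automatic in MPC, where stage costs are nonnegative.

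Cuts are obtained from LP duality: the value of any dual feasible point is a lower bound on the primal value, and if the primal has an optimal solution, then the dual has one with the same value.

*Lemma 1:* Suppose that $P_i^m$ has an optimal solution for $y=\bar y$. Let $\lambda$ be the multiplier of the equations in (3b) in any optimal dual solution. Then, for all $y$,

$$V_i^m(\bar y)-\lambda^TT_i(y-\bar y)\le V_i^m(y). \tag{4}$$

*Proof:* The parameter $y$ enters the dual problem only through the objective term $-\lambda^TT_iy$. The given dual solution is therefore feasible for every $y$. Its value is $V_i^m(\bar y)$ at $\bar y$, so its value at $y$ is the left-hand side of (4). ∎

In the present notation, the algorithm of [10] reads as follows.

**Algorithm 1** [10]

1. Set $m=0$ and $C_j^0=\emptyset$ for all $j\neq0$. If $P_0^0$ is infeasible, report infeasibility and stop.

2. For $i=0,\dots,M-1$, solve $P_i^m$ with $y=z_{p(i)}^m$. Let $v_i^m$ be its value, $(z_i^m,\theta_i^m,\theta_{i,j}^m)$ any optimal solution, and $\lambda_i^m$ any optimal multiplier of the equations in (3b).

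3. For every $i$ and $j\in I(i)$ with $\theta_{i,j}^m<v_j^m$, node $j$ issues the cut
$$\ell(y)=v_j^m-(\lambda_j^m)^TT_j(y-z_i^m). \tag{5}$$
The set $C_j^{m+1}$ consists of $C_j^m$ and the new cut, if there is one.

4. For $i=M-1,\dots,0$, compute
$$e_i^m=\max_{j\in I(i)}\big(v_j^m-\theta_{i,j}^m+e_j^m\big), \tag{6}$$
so that $e_i^m=0$ at the leaves.

5. If $e_0^m>0$, increase $m$ by one and go to 2. Otherwise, stop and return $z_0^m$.

*Theorem 1 (cf. [10, Th. 2]):* Let A1 and A2 hold. If $P_0^0$ is infeasible, so is (1). Otherwise, Algorithm 1 stops after at most $1+(M-1)2^K$ iterations and returns an optimal solution of (1), with $v_0^m=V_0^*$.

*Proof:* Problem $P_0^0$ has no cuts, so it is infeasible only if no $z_0\ge0$ satisfies $W_0z_0=h_0$. This proves the first claim. Assume from now on that $P_0^0$ is feasible.

*Step 1 (Bounds):* For every node $i$, iteration $m$, and point $(z,t)\in S$,

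$$V_i^m\le V_i^*\qquad\text{and}\qquad V_i^*(z_{p(i)})\le J_i(z_i)\le t_i. \tag{7}$$

Suppose by induction that (7) holds for the children of $i$, which is vacuous at a leaf. By Lemma 1, every cut of a child $j$ lies below $V_j^*$, and by A1 so does $0$. Hence any $z_i$ that is feasible in (1b) with finite cost extends to a feasible point of (3) with the same cost, by taking $\theta_{i,j}=V_j^*(z_i)$ and $\theta_i=\max_j\theta_{i,j}$. This gives the first inequality. The second holds by (1b). The third follows from $V_j^*(z_i)\le t_j$ and (2).

*Step 2 (Optimality):* Define $t_i^m=v_i^m+e_i^m$ and $s^m=(z^m,t^m)$. At a leaf, $t_i^m=c_i^Tz_i^m$. At any other node, (6) says that

$$t_j^m\le\theta_{i,j}^m+e_i^m\quad\forall j\in I(i),\quad\text{with equality for some }j. \tag{8}$$

Since $\theta_{i,j}^m\le\theta_i^m$, it follows that $c_i^Tz_i^m+t_j^m\le v_i^m+e_i^m=t_i^m$. Therefore $s^m\in S$, and (7) yields

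$$v_i^m\le V_i^*(z_{p(i)}^m)\le J_i(z_i^m)\le v_i^m+e_i^m. \tag{9}$$

When the algorithm stops, $e_0^m\le0$, so $v_0^m=V_0^*=J_0(z_0^m)$.

*Step 3 (Termination):* Consider an iteration $m$ with $e_0^m>0$. Let $i$ be the highest-numbered node with $e_i^m>0$. It is not a leaf. *Mark* one child $j$ that gives equality in (8). As $e_i^m>0$ and $e_j^m\le0$,

$$\theta_{i,j}^m<t_j^m\le v_j^m. \tag{10}$$

Thus $j$ issues a cut $\ell$, with $\ell(z_i^m)=v_j^m$. The affine function

$$f(z,t)=t_j-\ell(z_i)$$

is nonnegative on $S$ by Lemma 1 and (7), while $f(s^m)\le0$ by (10).

Suppose that $j$ is marked again at an iteration $k>m$. Then $\ell\in C_j^k$, so (3c) and (10), both at iteration $k$, give

$$f(s^k)\ge t_j^k-\theta_{i,j}^k>0.$$

If the same inequalities of $S$ were active at $s^m$ and $s^k$, the point $s^m+\varepsilon(s^m-s^k)$ would lie in $S$ for small $\varepsilon>0$: the equations and active inequalities would still hold with equality, and the other inequalities would remain strict. But the value of $f$ at that point is

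$$(1+\varepsilon)f(s^m)-\varepsilon f(s^k)<0,$$

a contradiction.

Hence no two iterations with $e_0^m>0$ have both the same marked node and the same active set. There are at most $(M-1)2^K$ such pairs. ∎

Inequality (9) holds at every iteration and every node, so it also proves the error bound for early stopping noted in [10]. The iteration bound depends only on the dimensions of the problem. It is a crude worst-case count and is not meant to predict running times.

## V. EXAMPLE

The following instance illustrates the freedom that Theorem 1 leaves to the LP solver. The tree has $I(0)=\{1,2\}$ and $I(2)=\{3\}$. The data are given in Table I, and all variables are nonnegative.

**TABLE I. Data of the example**

| Node | Variables | Equations | Cost | $V_i^*$ |
|---|---|---|---|---|
| 0 | $x,x'$ | $x+x'=2$ | $0$ | $3$ |
| 1 | $z_1$ | $z_1=3$ | $z_1$ | $3$ |
| 2 | $z_2$ | $z_2=x$ | $0$ | $1+\lvert 1-x\rvert$ |
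| 3 | $a,b,d$ | $a-b=1-z_2,\ d=1$ | $a+b+d$ | $1+\lvert 1-z_2\rvert$ |

At iteration $0$, let the solver choose $x=1$. Then $v^0=(0,3,0,1)$ and $e^0=(3,0,1,0)$, and node $3$ is marked. Its optimal multipliers are $(\mu,1)$ with $|\mu|\le1$. Let the solver take $\mu=0$, which is not a vertex. Nodes $1$ and $3$ then issue the constant cuts $3$ and $1$.

At iteration $1$, the solver may choose $x=0$ and $\theta_0=\theta_{0,1}=\theta_{0,2}=3$. Then $v^1=(3,3,1,2)$ and $e^1=(0,0,1,0)$, so the algorithm stops. The point $s^1\in S$, with $t^1=(3,3,2,2)$, certifies that the root decision is optimal.

In this run, $e_0^1=0$ although $e_2^1>0$. The proof in [10] passes through the statement that $e_0^m=0$ forces every $e_i^m$ to vanish. That statement holds if $\theta_{i,j}^m\le v_j^m$ for all $i$ and $j\in I(i)$, and (9) then gives optimality at every node. The constraints of (3) do not enforce this condition, however, and Theorem 1 does not need it.

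## VI. CONCLUSION

For nonnegative value functions and solvable subproblems, finite convergence of the algorithm of [10] follows from LP duality, one induction over the tree, and a count of active sets of a fixed polyhedron. The argument never has to follow the changing dual polyhedra of the subproblems, which is why it applies to every choice of optimal primal and dual solutions.
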